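# Belief Updating in Multiply Sectioned Bayesian Networks without Constrained Triangulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiply sectioned Bayesian network (MSBN) lets several agents reason exactly about one domain while exchanging belief on shared variables only. Existing junction tree methods for MSBNs need a triangulation that respects the interfaces between agents. This constraint can make their tables exponentially large even when the whole network has treewidth three. We define operations that do not need it. For a discrete MSBN with rational tables, at most $s$ states per variable and a moral graph of treewidth $w$, they reach global consistency with one message in each direction on each hyperlink. They are exact and deterministic, and their running time is $(sw)^{O(w)}$ times a polynomial in the input length. No agent needs to know the global graph or its treewidth.

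Each message is a function of two tables alone. One is the usual belief table over the interface. The other counts disjoint paths between sets of shared variables. It reveals more about graph structure than existing methods do, but does not depend on parameters or evidence. It is sent only once, and later communications cost $s^{O(w)}$ times a polynomial.

`keywords`: Bayesian networks, multi-agent inference, distributed inference, treewidth, tree tensor networks, submodular functions.

## 1 Introduction

Exact inference in a Bayesian network (BN) [18] is commonly performed in a junction tree (JT) [14, 22], at a cost exponential in the size of the largest cluster. The smallest achievable size is one more than the treewidth of the moral graph.

Multiply sectioned Bayesian networks (MSBNs) [28] carry this method over to a domain divided among agents. Each agent holds a subnet, and neighbors exchange belief on the variables they share, called a d-sepset. The restriction on what is exchanged is essential. Without it, the agents could send their subnets and observations to one site.

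Several lines of work have reduced the cost of this communication. The original operations [28] propagate belief through the receiving subnet once for each linkage of the d-sepset, and Xiang [24] shortened these propagations. Xiang [25, Theorem 25] then proved that two local propagations per message give global consistency, and that the same operations initialize the system. Jin and Wu [10, 11] reduced local computation further, the latter paper by delaying the processing of messages and propagating only partially. Xiang and Jensen [27] extended Shafer-Shenoy and lazy propagation to MSBNs, and obtained smaller clusters by triangulating separately for each direction of communication. Distributed cutset conditioning and sampling are compared with the JT approach in [26].

All these JT methods use triangulations constrained by the division into subnets. Their cost is exponential in the constrained cluster size, which can be linear in the number of variables when the treewidth is constant. Saving propagations cannot remove that cost.

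This paper has two aims. The first is to obtain global consistency, with the communication pattern of [25], at a cost governed by the *unconstrained* treewidth. Theorem 20 does so for every discrete MSBN with rational tables. For bounded treewidth and boundedly many states per variable, the worst-case cost falls from exponential to polynomial.

The second aim is to identify exactly what the agents disclose. Besides the usual belief table, a message reveals one table of path counts between shared variables, and nothing else. That table is exponentially large. Our main technical result, Proposition 9, shows that its matrix rank across a separator of size $k$ is $k^{O(k)}$. It can therefore be sent in a short form that does not depend on which graph produced it.

We use several known tools. Our tree forms are the hierarchical tensors of Hackbusch and Kühn [8], built from selected entries as in cross interpolation [1, 15]. Parikh et al. [17] represent latent JTs by observable quantities in a similar way. Canonical forms on a fixed tree are studied in [6, 23], and changes of tree in [3, 29]. The use of a canonical tensor form to hide parameters is due to Pozas-Kerstjens et al. [19]. Trees are chosen by the method of Oum and Seymour [16]. Small graphs that preserve cut values between terminals are known [13], but we need an encoding determined by those values alone. Cryptographic protocols such as [12] hide more than ours, under computational assumptions that we do not make.

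Section 2 explains the ideas on examples, and Section 3 reviews the framework. Section 4 establishes the properties of path tables. Section 5 describes the representation of messages. Section 6 defines the inference operations and proves the main theorem. Section 7 compares costs, and Section 8 treats initialization and disclosure. The Appendix lists the notation.

## 2 Extending communication beyond linkage trees

In this section, we describe informally three obstacles and how each is overcome.

Consider two circuit components with common inputs $x_1,\dots,x_m$, which are independent fair bits. The first computes $a_1=x_1$ and $a_i=a_{i-1}\oplus x_i$. A sensor $a^*$ reports $a_m$ correctly with probability $3/4$. The second component is a copy of the first, with private variables $b_1,\dots,b_m,b^*$. Each component is monitored by one agent, and both sensors read 0.

The first agent must convey a table proportional to
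$$2+(-1)^{x_1+\dots+x_m}.$$
This is not a product of tables over smaller sets of variables, so a linkage tree cannot compress it. Yet its matrix has rank two for every division of the inputs into row and column variables. It can be computed by passing vectors of length two up a tree whose leaves are the inputs. We send such a tree. Its coefficients are computed from entries of the table, so they say nothing further about the circuit.

The second obstacle is that a tree convenient for the sender may not suit the receiver. Let $m$ be even. Suppose one table tests equality on the pairs $(x_1,x_2),(x_3,x_4),\dots$ and another on $(x_2,x_3),(x_4,x_5),\dots$. A tree for the first may put alternate pairs into its two main branches. Across that division the second table has rank $2^{m/2-1}$, although the natural order suits both. Hence the receiver must rearrange what it receives, and must know which arrangements are safe. We supply this knowledge as a *path table*, because few disjoint paths across a division imply low rank across it.

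The third obstacle is that the path table has $3^m$ entries. The sender's graph describes it briefly, but the sender wishes to keep that graph private. We show that the path table has low rank along the same trees as the belief table. One representation then serves for both.

## 3 Overview of the framework

We recall the features of an MSBN that we use. The full definition is in [25, 28].

**Definition 1** *An MSBN $M$ is a BN over a set $\mathcal N=\bigcup_i N_i$ of discrete variables, where agent $i$ has the* `subdomain` *$N_i$. The agents form a tree, the* `hypertree`*, in which $N_i\cap N_j$ is contained in every subdomain between $i$ and $j$. For adjacent agents, the* `d-sepset` *$I_{ij}=N_i\cap N_j$ is nonempty. Each table $P(x\mid\pi(x))$ is held by exactly one agent, whose subdomain contains $x$ and its parents $\pi(x)$.*

For each $v\in N_i$, agent $i$ also holds an evidence table over $v$. It is the indicator of the state that the agent observed, or all ones if there is no observation. Conditional probability tables and evidence tables are called *factors*. The variables of a factor form its *scope*. The product of all factors is $P(\mathcal N,e)$, where $e$ is the evidence of all agents.

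The *moral graph* joins two variables when they lie in a common scope. Let $w\ge1$ bound its treewidth. Thus there is a JT over $\mathcal N$ whose clusters have at most $w+1$ variables, with every scope inside some cluster. These clusters may mix private variables of different agents. We use this JT only in the analysis.

Let $s\ge2$ bound the number of states of a variable. Table entries are rational, and $\|M\|$ is the length in bits of the input, including all factors. Running times count bit operations. Ties are broken by the names of variables and states.

**Definition 2** *Suppose each agent $i$ holds a representation of one belief table over $N_i$. The system is* `globally consistent` *if the tables of any two adjacent agents have the same marginal on their d-sepset.*

Theorem 25 of [25] establishes this property when each table is represented by a JT and each d-sepset by a linkage tree. It assumes that the linkage trees exist, which is what the constrained triangulation ensures. We drop that assumption.

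Let $\Phi_{i\to j}$ be the set of factors held on the side of $i$ when the hyperlink between $i$ and $j$ is removed. The hypertree condition gives the following fact.

> (H) A variable outside $I_{ij}$ that occurs in $\Phi_{i\to j}$ belongs to no subdomain on the side of $j$.

Multiplying the factors of $\Phi_{i\to j}$ and summing out these variables gives a table $B_{i\to j}$ over $I_{ij}$. It is the table that Shafer-Shenoy propagation in an MSBN transmits in factorized form [27].

For a table $f$ over $V$ and $X\subseteq V$, consider the matrix of $f$ with rows indexed by configurations of $X$ and columns by configurations of $V\setminus X$. We denote its rank by $\mathrm{rk}(f,X)$.

## 4 Properties of path tables

In this section, we define path tables and show that they bound both the ranks of belief tables and their own ranks.

**Definition 3** *Let $G$ be a graph with a set $V$ of vertices called terminals. A labelling $\ell$ gives each terminal one of the labels $\mathsf L$, $\mathsf R$, $\mathsf D$ (left, right, deleted). An $\ell$-path joins a terminal labelled $\mathsf L$ to one labelled $\mathsf R$ and contains no terminal labelled $\mathsf D$. The* `path table` *$c$ assigns to $\ell$ the largest number of vertex-disjoint $\ell$-paths.*

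*For $X\subseteq V$, we write $\kappa(X)$ for the entry in which $X$ is labelled $\mathsf L$ and $V\setminus X$ is labelled $\mathsf R$.*

We treat $c$ as a table over $V$ in which every variable has three states. By Menger's theorem, $c(\ell)$ is also the least size of an *$\ell$-separator*, that is, a vertex set meeting every $\ell$-path. A separator may contain terminals.

A *separation for $X$* is a pair $(A,A')$ of sets covering the vertices, with $X\subseteq A$, $V\setminus X\subseteq A'$, and no edge between $A\setminus A'$ and $A'\setminus A$. Then $\kappa(X)$ is the least value of $|A\cap A'|$. Indeed, $A\cap A'$ is a separator. Conversely, given a separator $Z$, let $U$ be the set reachable from $X\setminus Z$ in $G-Z$. Take $A=U\cup Z$, and let $A'$ be the complement of $U$.

Every partial result of our inference has the following form.

**Definition 4** *A* `fragment` *$(\Phi,V)$ consists of a set $\Phi$ of factors and a nonempty set $V\subseteq\mathcal N$. Variables that occur in $\Phi$ and lie outside $V$ are* `hidden`*. The belief table $B$ of the fragment is the product of $\Phi$ with the hidden variables summed out, regarded as a table over $V$.*

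*The graph of the fragment has $V$ and the hidden variables as vertices, and joins variables that share a scope in $\Phi$. The path table of the fragment is that of this graph with terminals $V$.*

The belief table of $(\Phi_{i\to j},I_{ij})$ is $B_{i\to j}$. We denote its path table by $c_{i\to j}$.

**Definition 5** *A* `layout` *of $V$ is a rooted tree whose leaves are the elements of $V$ and whose inner nodes have two children each. The set of leaves at or below a node $t$ is $V_t$. A function on subsets of $V$ is at most $k$* `along` *the layout if it is at most $k$ on every $V_t$.*

A layout is restricted to a nonempty subset by removing the branches without leaves in that subset and suppressing nodes with one child.

**Proposition 6** *(1) The function $\kappa$ satisfies $\kappa(\emptyset)=0$ and $\kappa(X)=\kappa(V\setminus X)$. It is submodular: $\kappa(X\cap Y)+\kappa(X\cup Y)\le\kappa(X)+\kappa(Y)$.*

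*(2) Every nonempty $V\subseteq\mathcal N$ has one layout along which $\kappa\le w+1$ for all fragments $(\Phi,V)$.*

Proof:

(1) The first two claims are immediate. Let $(A_1,A_1')$ and $(A_2,A_2')$ be optimal separations for $X$ and $Y$. Then $(A_1\cap A_2,A_1'\cup A_2')$ and $(A_1\cup A_2,A_1'\cap A_2')$ are separations for $X\cap Y$ and $X\cup Y$. For any separation, $|A\cap A'|$ equals $|A|+|A'|$ minus the number of vertices. Hence the two new intersections have the same total size as the two old ones.

(2) Root a JT over $\mathcal N$ with clusters of size at most $w+1$. The *top* of a variable is the cluster nearest the root that contains it. Attach each variable as a new leaf under its top. Replace nodes with more than two children by binary trees, and restrict to the new leaves. In the resulting layout of $\mathcal N$, each node set $X$ consists of the leaves in some of the branches immediately below one cluster $C$.

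Let $uv$ be an edge of the moral graph with $v\in X\setminus C$. The top of $v$ lies in one of those branches, and so does a cluster containing both $u$ and $v$. If the top of $u$ lies in that branch, then $u\in X$. Otherwise $u\in C$ by the JT property. Therefore $C$ meets every path from $X$ to $\mathcal N\setminus X$.

The graph of any fragment is a subgraph of the moral graph. The restriction of this layout to $V$ thus has the required property. $\square$

**Proposition 7** *The belief table of a fragment satisfies $\mathrm{rk}(B,X)\le s^{\kappa(X)}$.*

Proof:

Take an optimal separation $(A,A')$ for $X$, and put $Z=A\cap A'$. Each scope is complete in the graph, so it lies in $A$ or in $A'$. Fix a configuration $z$ of $Z$. The product of the factors then splits into a function on $A\setminus Z$ and a function on $A'\setminus Z$, whose hidden variables can be summed out separately.

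Let $x$ and $y$ range over configurations of $X$ and $V\setminus X$. Multiply the two sums by the indicators that $x$ and $y$, respectively, agree with $z$. This gives $B(x,y)=\sum_z f_z(x)g_z(y)$, with at most $s^{|Z|}$ terms. $\square$

The same argument does not apply to $c$, which is a minimum over the states of a separator rather than a sum. The next identity converts such a minimum into a signed sum. Its proof is a combinatorial form of the conical contraction of a poset [20]. Related decompositions of polymatroid polytopes are given by Derksen and Fink [7].

**Proposition 8** *Let $\varphi$ be a submodular function on the subsets of a finite set. Then*
$$\min_\sigma\varphi(\sigma)=\sum_{\Gamma}(-1)^{|\Gamma|-1}\max_{\sigma\in\Gamma}\varphi(\sigma),$$
*where $\Gamma$ ranges over all nonempty chains of subsets under inclusion.*

Proof:

Let $\mu$ minimize $\varphi$. For every $\sigma$,
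$$\varphi(\sigma\cap\mu)\le\varphi(\sigma)+\varphi(\mu)-\varphi(\sigma\cup\mu)\le\varphi(\sigma).$$
We pair off all chains except $\{\mu\}$. To *toggle* a set means to insert it if absent and remove it if present.

Suppose $\Gamma$ has a member not contained in $\mu$. Let $\sigma$ be the smallest such member, and toggle $\sigma\cap\mu$. All smaller members lie in $\sigma\cap\mu$, so the result is a chain. It has the same $\sigma$, and by the inequality above it has the same maximum.

If all members of $\Gamma\neq\{\mu\}$ lie in $\mu$, toggle $\mu$. The result is again a nonempty chain with the same maximum.

Paired chains have opposite signs. Only the term $\varphi(\mu)$ remains. $\square$

We can now bound the rank of a path table. A bound of the same order for the two-party perfect matching problem follows from work of Beniamini and Nisan [2]. Put
$$\rho(k)=3^k\bigl(1+(2k)!\;2^{2k+1}\,3^{2k}\bigr).$$
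This function is increasing, and $\rho(k)=k^{O(k)}$ for $k\ge2$.

**Proposition 9** *For every graph with terminals $V$ and every $X\subseteq V$, the path table satisfies $\mathrm{rk}(c,X)\le\rho(\kappa(X))$.*

Proof:

Take an optimal separation $(A,A')$ for $X$. Put $Z=A\cap A'$, $k=|Z|$ and $U=A\setminus Z$. Note that $V\cap U=X\setminus Z$. Divide the rows of the matrix into at most $3^k$ blocks according to the labels on $X\cap Z$. We bound the rank of one block.

For a labelling $\ell$, form a network with a source, a sink, and two nodes $u^-,u^+$ for each vertex $u$. It has the following arcs, all of capacity one:

- $u^-\to u^+$, unless $u$ is a terminal labelled $\mathsf D$;
- $u^+\to v^-$ and $v^+\to u^-$ for each edge $uv$;
- an arc from the source to $v^-$ for each terminal $v$ labelled $\mathsf L$;
- an arc from $v^+$ to the sink for each terminal $v$ labelled $\mathsf R$.

Its maximum flow is $c(\ell)$. Call an arc *left* if it touches $u^-$ or $u^+$ for some $u\in U$, and *right* otherwise. Within the block, the left arcs depend only on the row, and the right arcs only on the column.

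For each $z\in Z$, redirect all left arcs entering $z^-$ to a new node, and add one left arc of capacity one from that node to $z^-$. Treat the left arcs leaving $z^+$ symmetrically. At most one unit of flow can enter $z^-$ or leave $z^+$, so the maximum flow is unchanged.

Let $Z^\pm=\{z^-,z^+:z\in Z\}$. Apart from the source and the sink, only nodes of $Z^\pm$ can touch both left and right arcs. Each of them now touches exactly one left arc.

For $\sigma\subseteq Z^\pm$, consider node sets that contain the source, omit the sink, and meet $Z^\pm$ in $\sigma$. Let $a(\sigma)$ be the least number of left arcs leaving such a set. Define $b(\sigma)$ likewise for right arcs. The two minimizations involve disjoint sets of free nodes, so the max-flow min-cut theorem gives
$$c(\ell)=\min_\sigma\,[a(\sigma)+b(\sigma)].$$
The number of arcs leaving a set is submodular. Taking unions and intersections of optimal sets shows that $a$ and $b$ are submodular too. Moreover, adding one node to $\sigma$ changes $a(\sigma)$ by $-1$, $0$ or $1$, since that node touches only one left arc.

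Put $\bar a(\sigma)=a(\sigma)-a(\emptyset)$. By Proposition 8,
$$c(\ell)=a(\emptyset)+\sum_\Gamma(-1)^{|\Gamma|-1}\max_{\sigma\in\Gamma}\,[\bar a(\sigma)+b(\sigma)].$$
The first term depends only on the row, and so has rank at most one.

For each $\Gamma$, fix a maximal chain containing it. The values of $\bar a$ on $\Gamma$ are determined by the $2k$ increments of $a$ along that chain. The matrix of the term for $\Gamma$ therefore has at most $3^{2k}$ distinct rows.

Finally, there are $(2k)!$ maximal chains, each with $2k+1$ members. Hence there are at most $(2k)!\,2^{2k+1}$ chains. Adding ranks over terms and blocks gives the bound. $\square$

## 5 Representing d-sepset belief

In this section, we describe the representation that replaces linkage trees. The techniques are known, as noted in Section 1. We prove the versions we need, because it matters on what each output depends.

**Definition 10** *A* `tree form` *on a layout of $V$ assigns a dimension $d_t$ to each node $t$, with dimension one at the root. A leaf $t$ has one vector in $\mathbb Q^{d_t}$ for each state of its variable. An inner node $t$ with children $t_1,t_2$ has a bilinear map $\mathbb Q^{d_{t_1}}\times\mathbb Q^{d_{t_2}}\to\mathbb Q^{d_t}$.*

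*A configuration of $V$ selects a vector at each leaf. Applying the maps upwards gives the corresponding entry of the represented table. The* `width` *of the form is $\max_t d_t$.*

**Proposition 11** *The following can be done on tree forms in polynomial time:*

*(1) Compute an entry.*

*(2) Fix or sum out any set of variables, or add variables on which the table does not depend.*

*(3) Form a linear combination of tables, or the product of two tables, given on the same layout.*

*(4) Decide whether the table is zero and, if not, find its lexicographically first nonzero entry.*

Proof:

(1) Evaluate upwards. Each map is used once, so all numbers have polynomial length.

(2) Replace the vectors of a leaf by the selected vector or by their sum. The table then ignores that variable. The leaf can also be removed: the map at its parent becomes linear and is absorbed into the sibling. To add a variable, attach a leaf with constant value one under a new root.

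(3) Use direct sums of the node spaces for linear combinations, and tensor products for products. Widths at most add in the first case and multiply in the second.

(4) The sum of the squared entries can be computed by (1)–(3). Fix the variables in order, each to its first state that keeps this sum positive. $\square$

The next procedure moves a table to a new layout. It also discards all traces of the form in which the table was given.

**Proposition 12** *There is a deterministic procedure* `Rebuild` *that takes a tree form of $f$ and any layout $\Lambda$ of its variables, and returns a tree form of $f$ on $\Lambda$. Let $r\ge1$ bound $\mathrm{rk}(f,\cdot)$ along $\Lambda$. Then the following hold:*

*(1) The output has width at most $r$ and depends only on $f$ and $\Lambda$.*

*(2) The length of each coefficient is polynomial in $r$ and the largest length of an entry of $f$.*

*(3) The running time is polynomial in $r$ and the size of the input form.*

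Proof:

If $f=0$, return the zero form of width one. Otherwise consider a node $t$ other than the root. We choose configurations $x^1,\dots,x^j$ of $V_t$ and $y^1,\dots,y^j$ of its complement such that the matrix $Q=(f(x^p,y^q))_{p,q}$ is invertible. Starting from $j=0$, form
$$E(x,y)=f(x,y)-\sum_{p,q}f(x,y^q)\,(Q^{-1})_{qp}\,f(x^p,y).$$
If the input form has width $d$, then $E$ has a form of width at most $d+j^2d^2$ on the *input* layout.

If $E\neq0$, find its first nonzero entry $(x,y)$ and append $x$ and $y$ to the lists. The determinant of $Q$ is multiplied by $E(x,y)$, so $Q$ stays invertible. The process ends with $E=0$ and $j=\mathrm{rk}(f,V_t)$. Write $x_t^p$, $y_t^q$ and $Q_t$ for the final choices.

The new form computes at $t$ the row vector $u_t(x)=(f(x,y_t^q))_q$. At the root we take the empty configuration as the only $y_t^q$, so that $u_t=f$. The leaf vectors are entries of $f$. For an inner node $t$, the identities $E=0$ at its two children give
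$$f(x_1,x_2,y_t^q)=\sum_{p_1,p_2}\bigl[u_{t_1}(x_1)Q_{t_1}^{-1}\bigr]_{p_1}\bigl[u_{t_2}(x_2)Q_{t_2}^{-1}\bigr]_{p_2}\,f(x_{t_1}^{p_1},x_{t_2}^{p_2},y_t^q).$$
This is the required bilinear map.

Every choice is determined by $f$ and $\Lambda$, which gives (1). Claim (2) follows from Cramer's rule, and (3) from Proposition 11. $\square$

To find layouts we use the argument of Oum and Seymour [16]. It relies on the theorem that a submodular function, given by an evaluation oracle, can be minimized deterministically in polynomial time [21].

**Proposition 13** *Let $h$ be a nonnegative, integer-valued, submodular function on the subsets of $V$, with $h(\emptyset)=0$ and $h(X)=h(V\setminus X)$. Suppose $h\le k$ along some layout, for an integer $k\ge1$. A deterministic procedure* `FindLayout`*, given only an oracle for $h$, finds a layout along which $h\le4k$. It uses $2^{O(k)}|V|^{O(1)}$ steps and oracle calls, and need not know $k$.*

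Proof:

Try $q=1,2,\dots$ in turn, rejecting $q$ if some $h(\{v\})>q$. Starting from $V$, we repeatedly split a set $A$ with $|A|\ge2$ and $h(A)\le4q$ into two nonempty sets on which $h\le 4q$.

If $h(A)\le3q$, split off its first variable $v$. This is allowed because $h(A\setminus\{v\})\le h(A)+h(\{v\})$.

Otherwise let $O=V\setminus A=\{v_1,\dots,v_m\}$. For $Y\subseteq O$, put $p(Y)=\min\{h(T):Y\subseteq T\subseteq O\}$. This function is increasing and submodular, with $p(\emptyset)=0$. Define integer weights
$$z(v_i)=p(\{v_1,\dots,v_i\})-p(\{v_1,\dots,v_{i-1}\})\ge0,$$
and give weight zero to the elements of $A$. The total weight is $z(V)=p(O)=h(A)$.

For $v_i\in Y$, submodularity bounds $z(v_i)$ by the increase in $p$ when $v_i$ is added to $Y\cap\{v_1,\dots,v_{i-1}\}$. Summing gives $z(Y)\le p(Y)\le h(Y)$ for all $Y\subseteq O$.

Look for a set $T\subseteq V$ with
$$h(T)<\min\{z(T),\,z(V\setminus T)\}.$$
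At most $4q$ elements have positive weight. It suffices to minimize $h$ once for each choice of which of them belong to $T$. Reject $q$ if no such $T$ exists. If $T$ is found, then
$$h(A\cap T)\le h(A)+h(T)-h(O\setminus T)\le h(A)+h(T)-z(V\setminus T)<h(A).$$
Likewise $h(A\setminus T)<h(A)$. Neither set equals $A$, so both are nonempty, and we split $A$ into them.

It remains to show that $q=k$ is not rejected. In the assumed layout, take a lowest node $t$ with $z(V_t)>k$. It is not a leaf, since $z(v)\le h(\{v\})\le k$. Hence $z(V_t)\le2k$. As $z(V)>3k$, we get $z(V\setminus V_t)>k$. Thus $T=V_t$ qualifies. $\square$

## 6 Inference operations

In this section, we define communication in terms of summaries. A *summary* of a fragment is a pair of tree forms, on a common layout, for its belief table and its path table. The operations act on summaries only. They never inspect the graph or the hidden variables of a fragment.

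The first operation joins two fragments. Belief tables are multiplied. Path tables are added and then corrected, since each terminal may be used by only one path in the joined graph.

**Operation 14 (Combine)** *Let $(\Phi_1,V)$ and $(\Phi_2,V)$ be fragments with no common factor and no common hidden variable. Given their summaries $(B_1,c_1)$ and $(B_2,c_2)$, do the following:*

*(1) Apply FindLayout to $\kappa_1+\kappa_2$, reading its values from $c_1$ and $c_2$. Rebuild all four tables on the resulting layout $\Lambda$.*

*(2) Set $B=B_1B_2$ and rebuild it on $\Lambda$.*

*(3) Set $c=c_1+c_2$. For each $v\in V$ in turn, let $c^{\mathsf D}$ be $c$ with the label of $v$ fixed to $\mathsf D$, and let $\delta=c-c^{\mathsf D}$. Replace $c$ by $c^{\mathsf D}+\delta(3-\delta)/2$ and rebuild it on $\Lambda$.*

**Proposition 15** *For Combine, the following hold:*

*(1) The result is a summary of $(\Phi_1\cup\Phi_2,V)$.*

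*(2) For that fragment, $\kappa\le8(w+1)$ along $\Lambda$.*

*(3) Every rebuilt belief form has width at most $s^{8(w+1)}$. Every other rebuilt form has width at most $\rho(8(w+1))$.*

Proof:

(1) The belief table is correct because the hidden variables of the two fragments are distinct.

For the path table, take disjoint copies of the two graphs $G_1$ and $G_2$. For $W\subseteq V$, let $G_W$ be obtained by identifying the two copies of each variable in $W$. All copies of elements of $V$ are terminals. Let $c_W(\ell)$ be the path count in $G_W$ when every copy of each $v$ has the label $\ell(v)$. Then $c_\emptyset=c_1+c_2$, and $c_V$ is the desired table. We show that the step for $v\notin W$ turns $c_W$ into $c_{W'}$, where $W'=W\cup\{v\}$.

Let $\ell'$ be $\ell$ with $v$ relabelled $\mathsf D$. The graphs $G_W$ and $G_{W'}$ coincide once the copies of $v$ are deleted, so $c_W(\ell')=c_{W'}(\ell')$. Call this number $\alpha$. This settles the case $\ell(v)=\mathsf D$. By symmetry, assume $\ell(v)=\mathsf L$. Each copy of $v$ lies on at most one path of a disjoint family, so
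$$\alpha\le c_W(\ell)\le\alpha+2,\qquad \alpha\le c_{W'}(\ell)\le\alpha+1.$$

Disjoint $\ell$-paths in $G_{W'}$ can be shortened so that $v$ occurs only as a first vertex. They then lift to $G_W$. Hence $c_W(\ell)=\alpha$ implies $c_{W'}(\ell)=\alpha$.

Conversely, let $Z$ be an $\ell$-separator of size $\alpha$ in $G_{W'}$. It omits $v$, since otherwise $Z\setminus\{v\}$ would be an $\ell'$-separator of size $\alpha-1$. An $\ell$-path in $G_W$ maps to a walk in $G_{W'}$ that contains an $\ell$-path, so it meets $Z$. Hence $c_W(\ell)=\alpha$.

With $\delta=c_W(\ell)-\alpha$, we have shown that $c_{W'}(\ell)=\alpha+\min\{\delta,1\}$. For $\delta\in\{0,1,2\}$ this equals $\alpha+\delta(3-\delta)/2$.

(2) By Propositions 6 and 13, $\kappa_1+\kappa_2\le8(w+1)$ along $\Lambda$. Let $X$ be a node set of $\Lambda$, and let $Z_i$ be a smallest separator between $X$ and $V\setminus X$ in $G_i$.

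Consider a path in $G_W$ from a copy of an element of $X$ to a copy of an element of $V\setminus X$. It has a subpath of the same kind with no terminal in its interior. That subpath comes from a single $G_i$, and so meets the image of $Z_i$. Thus the images of $Z_1$ and $Z_2$ form a separator of size at most $8(w+1)$ in every $G_W$. Taking $W=V$ gives (2).

(3) For $B_1$, $B_2$ and $B$, apply Proposition 7. For $c_1$ and $c_2$, apply Proposition 9. The matrix of $c_W$ across $X$ is a submatrix of that of the full path table of $G_W$. By the separator just found, Proposition 9 applies to it as well. Proposition 12 turns these rank bounds into width bounds. $\square$

The second operation reduces a summary to a d-sepset.

**Operation 16 (Project)** *Let a summary $(B,c)$ of $(\Phi,V)$ be produced by Combine, and let every variable of $V$ occur in $\Phi$. To project it onto a nonempty $I\subseteq V$, do the following:*

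*(1) For each $v\in V\setminus I$ in turn, sum $v$ out of $B$. Let $c^{\mathsf L}$ and $c^{\mathsf R}$ be $c$ with the label of $v$ fixed accordingly, and replace $c$ by*
$$\tfrac12\bigl(c^{\mathsf L}+c^{\mathsf R}-(c^{\mathsf L}-c^{\mathsf R})^2\bigr).$$
*Rebuild both tables on the layout restricted to the remaining variables.*

*(2) Apply FindLayout to the function $\kappa$ read from $c$. Rebuild both tables on the resulting layout of $I$.*

**Proposition 17** *For Project, the following hold:*

*(1) The result is a summary of $(\Phi,I)$.*

*(2) The result depends only on the belief table and the path table of $(\Phi,I)$.*

*(3) The forms rebuilt in step (1) obey the bounds of Proposition 15 (3). The two final forms have widths at most $s^{4(w+1)}$ and $\rho(4(w+1))$.*

Proof:

(1) The claim for $B$ is immediate. Let $\ell$ label all current terminals except $v$. A separator for $\ell$ extended by $\mathsf L$ or by $\mathsf R$ is also an $\ell$-separator when $v$ is hidden.

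Conversely, remove an $\ell$-separator and the terminals labelled $\mathsf D$. Then $v$ cannot be connected both to a terminal labelled $\mathsf L$ and to one labelled $\mathsf R$. The separator therefore serves for one of the two extensions. Hence the new path table is $\min\{c^{\mathsf L},c^{\mathsf R}\}$.

Both $c^{\mathsf L}$ and $c^{\mathsf R}$ lie between $c^{\mathsf D}$ and $c^{\mathsf D}+1$. They differ by at most one, so their minimum is given by the stated formula.

(2) The final layout depends only on the path table, by Proposition 13. Each final form depends only on its table and that layout, by Proposition 12.

(3) A separator between $X$ and $V\setminus X$ also separates subsets of these sets. So $\kappa\le8(w+1)$ continues to hold along the restricted layouts. Along the final layout, $\kappa\le4(w+1)$ by Propositions 6 and 13. Now apply Propositions 7, 9 and 12. $\square$

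An agent can write down a summary of any one of its factors, taking the scope as $V$. The scope has at most $w+1$ variables and is complete in the graph. The path count is thus the smaller of the numbers of labels $\mathsf L$ and $\mathsf R$. On any layout, let each non-root node pass up the indicator vector of its configuration. This gives forms of widths at most $s^{w+1}$ and $3^{w+1}$.

A summary can also be *extended* to a larger set $V$ that contains none of its hidden variables. The new terminals are isolated, so neither table depends on them.

**Operation 18 (Gather)** *When agent $i$ gathers from a set $J$ of its neighbors, it starts with the summary $B=1$, $c=0$ of $(\emptyset,N_i)$. It takes in turn the summary of each of its factors and the message from each member of $J$. It extends each to $N_i$ and combines it with the current summary.*

The top-level operation uses the same inward and outward schedule as CommunicateBelief [25].

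**Operation 19 (CommunicateSummary)** *Choose any agent as the root. Pass messages inwards along the hypertree and then outwards. To send a message to $j$, agent $i$ gathers from all its other neighbors and projects the result onto $I_{ij}$. Finally, each agent gathers from all its neighbors and keeps the belief table.*

**Theorem 20** *Let $M$ be a discrete MSBN with rational tables, at most $s$ states per variable, and a moral graph of treewidth at most $w$. Let $e$ be the evidence held by the agents. CommunicateSummary is deterministic and sends one message in each direction on each hyperlink. Each agent uses only its own factors, its d-sepsets and the messages it receives. Moreover, the following hold:*

*(1) Each agent $i$ ends with a tree form of $P(N_i,e)$ of width at most $s^{8(w+1)}$. In particular, the system is globally consistent.*

*(2) The message from $i$ to $j$ is a function of $B_{i\to j}$ and $c_{i\to j}$ alone. Its belief form has $|I_{ij}|\,s^{O(w)}$ coefficients, and its path form has $|I_{ij}|\,(w+1)^{O(w)}$ coefficients.*

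*(3) The total running time is $(sw)^{O(w)}\,\|M\|^{O(1)}$.*

Proof:

We show by induction on the order of sending that the message from $i$ to $j$ is a summary of $(\Phi_{i\to j},I_{ij})$.

Consider a message received by $i$ from a neighbor $k$. By (H), its hidden variables lie outside $N_i$, so it can be extended to $N_i$. By (H) again, they do not occur in $\Phi_{k'\to i}$ for any other neighbor $k'$. The factors of $i$ have no hidden variables, and no factor is included twice. Thus every call of Combine meets its conditions.

By Proposition 15, gathering from all neighbors except $j$ yields a summary of $(\Phi_{i\to j},N_i)$. Every variable of $N_i$ occurs in an evidence table of $i$, so Project applies. Proposition 17 (1) completes the induction.

(1) By the same argument, the final Gather yields a summary of the fragment consisting of all factors and the set $N_i$. Its belief table is $P(N_i,e)$, and Proposition 15 (3) bounds the width. Adjacent agents both have the marginal $P(I_{ij},e)$.

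(2) Apply Proposition 17 (2) and (3). A layout of $I_{ij}$ has fewer than $2|I_{ij}|$ nodes. In a form of width $d$, an inner node has at most $d^3$ coefficients, and a leaf has at most $d$ for each state.

(3) The number of calls of Rebuild, FindLayout and the operations of Proposition 11 is polynomial in $\|M\|$. By Propositions 15 and 17, all rebuilt forms have width $(sw)^{O(w)}$.

An entry of the belief table of a fragment is a sum of at most $s^{|\mathcal N|}$ products of factor entries. The product of all input denominators is a common denominator for them. So its length is polynomial in $\|M\|$. The entries of the other rebuilt tables are nonnegative integers at most $2|\mathcal N|$. By Proposition 12 (2), each rebuilt form therefore has size $(sw)^{O(w)}\|M\|^{O(1)}$, however many steps preceded it.

Every other form in Operations 14, 16 and 18 arises from rebuilt or initial forms by a bounded number of the operations of Proposition 11. It has size of the same order. Hence each call, including each evaluation of $\kappa$, takes time $(sw)^{O(w)}\|M\|^{O(1)}$. FindLayout is used with $k\le2(w+1)$ and contributes a factor $2^{O(w)}\|M\|^{O(1)}$. $\square$

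After communication, an agent can work on its own. By Proposition 11, it can enter further local observations and compute the posterior of any local variable in time $s^{O(w)}\|M\|^{O(1)}$, provided the evidence has positive probability.

## 7 Efficiency gain over linkage trees

How large can the gain be?

The methods of [25, 27, 28] send a collection of tables over subsets of the d-sepset. Their product, possibly with some used as divisors, is the belief to be conveyed. Methods that change only the local propagation keep these linkages.

**Proposition 21** *For $m\ge 2$, the circuit MSBN of Section 2 has two agents, $3m+2$ binary variables and treewidth at most three. CommunicateSummary takes time polynomial in $m$ on it. In contrast, any expression of $B_{1\to2}$, $B_{2\to1}$ or $P(I_{12},e)$ as a product and quotient of tables over subsets of $I_{12}$ includes a table with $2^m$ entries.*

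Proof:

Start with the cluster $\{x_1,a_1,b_1\}$. For $i=2,\dots,m$, append
$$\{a_{i-1},b_{i-1},x_i,a_i\}\quad\text{and}\quad\{b_{i-1},x_i,a_i,b_i\}.$$
Attach $\{a_m,a^*\}$ and $\{b_m,b^*\}$ to the last cluster. This is a JT that covers all scopes, so Theorem 20 applies with $s=2$ and $w=3$.

Let $\chi(x)=(-1)^{x_1+\dots+x_m}$. Each of the three tables is a positive multiple of $(2+\chi)^p$, with $p=1$ or $p=2$. For a table $g$ without zero entries, put
$$\Delta(g)=\sum_x\chi(x)\log|g(x)|.$$
Then $\Delta$ turns products into sums and quotients into differences. It vanishes on any table that ignores some $x_i$. But $\Delta((2+\chi)^p)=p\,2^{m-1}\log3\ne0$.

No table in the expression has a zero entry, since the result is positive. Hence one of them involves all $m$ variables. $\square$

The exponential dependence on $w$ cannot be expected to disappear. As in Cooper's reduction [4], represent a 3-CNF formula on $n$ variables by $n$ fair bits and one observed child for each clause. The treewidth is at most $n$, and $P(e)>0$ exactly when the formula is satisfiable. A running time of $2^{o(w)}\|M\|^{O(1)}$ for binary variables would thus contradict the exponential time hypothesis [9].

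The gain is asymptotic. The constants in our exponents are large, and the operations use exact arithmetic with subtraction. They have not been implemented. When the constrained triangulation already has small clusters, the earlier operations should be preferred.

## 8 Initialization and disclosure

Theorem 20 starts from the factors themselves, so running it without evidence initializes the system. This retains the unification of inference and initialization achieved in [25]. It also makes separate rounds of cooperative moralization and triangulation unnecessary. The structural work is done during the first communication and need not be repeated.

**Corollary 22** *Under the assumptions of Theorem 20, suppose CommunicateSummary has been performed once. After any change of evidence or of numerical parameters, conclusion (1) can be restored in time $s^{O(w)}\|M\|^{O(1)}$. One message is sent in each direction on each hyperlink, and it consists of the belief form only.*

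Proof:

Path tables depend only on the scopes of the factors, and layouts depend only on path tables. Let each agent store its layouts. It can then repeat the same steps on belief tables alone. All rebuilt belief forms have width at most $s^{8(w+1)}$, and the analysis of Theorem 20 (3) applies. $\square$

Every triangulation of the moral graph, constrained or not, has a clique with more variables than the treewidth. So if all variables have $s$ states, the cost in Corollary 22 is polynomial in the input length and the size of the best centralized JT.

We now compare what is disclosed. By Theorem 20 (2), two situations with the same $B_{i\to j}$ and $c_{i\to j}$ produce identical messages from $i$ to $j$. This holds however their private variables, graphs, parameters and evidence differ.

The table $B_{i\to j}$ is already sent in [27]. As for $c_{i\to j}$, consider the entries with one label $\mathsf L$, one label $\mathsf R$, and all other labels $\mathsf D$. They tell whether two shared variables are adjacent or connected through hidden variables. They correspond to the moral links and fill-ins exchanged during compilation in [27]. The remaining entries are the additional disclosure.

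These entries have a direct meaning for belief tables. The following is a vertex version of the max-flow min-cut relation for tensor networks [5].

**Proposition 23** *Suppose all variables of a fragment have exactly $s$ states. Fix a labelling $\ell$ and a state for each terminal labelled $\mathsf D$. View $B$ as a matrix whose rows and columns are the configurations of the terminals labelled $\mathsf L$ and $\mathsf R$. Its rank is at most $s^{c(\ell)}$. If the factor entries are treated as free parameters, equality holds outside the zero set of a nonzero polynomial.*

Proof:

Fixing a variable removes it from all scopes. The upper bound then follows as in Proposition 7.

For equality, take $c(\ell)$ disjoint $\ell$-paths, shortened so that their interior vertices are hidden. Assign each of their edges to a factor whose scope contains it. Number the states of every variable from 1 to $s$, and let each factor be the indicator that the ends of each edge assigned to it agree.

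The matrix is then a positive multiple of the indicator that the two ends of each path agree. Its rank is $s^{c(\ell)}$. Hence some minor of that order is a nonzero polynomial in the factor entries. $\square$

For generic unnormalized factors with equal state counts, the belief table thus determines the path table. Conditional probability tables and evidence tables are not free parameters, however, and may lie in the exceptional set. In general the path table does reveal structure that the belief table does not.

## 9 Conclusion

Earlier JT methods for MSBNs reach global consistency with few local propagations, but each propagation runs on clusters enlarged by the interfaces between agents. We have shown that this enlargement can be avoided. For discrete MSBNs with rational tables, one inward and one outward pass suffice, in time $(sw)^{O(w)}\|M\|^{O(1)}$ for the first communication and $s^{O(w)}\|M\|^{O(1)}$ afterwards. Here $w$ is the treewidth of the undivided network.

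The price is the disclosure of path counts between shared variables. The rank bound for path tables allows these counts to be computed and sent without revealing anything else about the graphs behind them. We leave open whether the same running time is possible when messages depend on the belief tables alone, and whether the factor $w^{O(w)}$ can be removed from the first communication.

## Appendix: Abbreviations and notation

BN: Bayesian network

JT: junction tree

MSBN: multiply sectioned Bayesian network

$B_{i\to j}$, $c_{i\to j}$: belief table and path table sent from agent $i$ to agent $j$

$\kappa(X)$: largest number of disjoint paths from $X$ to the other terminals

$\|M\|$: input length in bits

$\mathrm{rk}(f,X)$: rank of the matrix of $f$ with row variables $X$

$\rho(k)$: rank bound for a path table across a separator of size $k$

$s$: bound on the number of states of a variable

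$w$: bound on the treewidth of the moral graph
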